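# Counting Vehicles in Periodic Timetabling without Matching Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact models that optimize a periodic timetable together with its fleet size match arriving to departing trips. At a terminal with $k$ departures per period, this takes $k^2$ binary variables and big-M constraints. We ask how many of these variables are needed when vehicles do not deadhead and every turnaround at a terminal is allowed. If every two departures are joined by an activity, the minimum turnaround time is the maximum of $k$ linear functions of the activity durations, and Van Lieshout's min-mean cut is their average. This gives a formulation without matching variables. Its linear relaxation solves instances on which his improved formulation needs $(k-1)!/2$ branch-and-bound leaves. We then treat arbitrary sets of activities, and descriptions that are valid for all timetables of a terminal. No additional integer variable is needed if the arrivals or the departures are connected among themselves, and otherwise one is necessary and sufficient. Finally, we bound the number of inequalities needed without auxiliary variables. It ranges from $k$ to about $4^k$, and we determine when it is polynomial.

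## 1 Introduction

The fleet that a periodic timetable requires depends on how long vehicles wait at the terminals. Once the timetable is fixed, the shortest total wait at a terminal is the value of an assignment problem. When the timetable is being optimized, the costs of this assignment problem are variables. Its value is then a minimum of linear functions that has to be minimized, and integer variables for choosing the assignment seem unavoidable.

Earlier work on the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich (1989) either restricts the timetable or accepts these variables. Peeters (2003) and Kroon, Peeters, Wagenaar, and Zuidwijk (2014) avoid them by assuming that at most one vehicle waits at a time. Nührenberg (2016) removes the assumption with an explicit matching. Van Lieshout (2021) calls the integrated problem the VC-PESP, and strengthens the matching model by contraction, three classes of cuts and symmetry breaking. Bortoletto, Van Lieshout, Masing, and Lindner (2024) also use matchings, to handle interchangeable platforms.

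One of Van Lieshout's inequalities stands out. His *min-mean cut* bounds the minimum turnaround time from below without any matching variable, and it is exact when arrivals and departures alternate. In this paper, we ask whether it belongs to a system that is always exact. More generally, how many integer variables and inequalities does it take to count the vehicles at a terminal? We work throughout in his setting, where there is no deadheading and every arrival may turn on every departure at the same terminal.

Our contributions are the following, for a terminal with $k\ge 2$ departures per period.

1. If every two departures are joined by an activity, such as a headway, then $k$ linear inequalities give the minimum turnaround time exactly. Their average is the min-mean cut (Theorem 2, Corollary 3).
2. The resulting formulation closes the gap at the root on a family of instances where the improved matching formulation needs $(k-1)!/2$ leaves, even with branching on general disjunctions (Theorem 4).
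3. Beyond the variables of the PESP, a terminal needs no integer variable if its arrivals or its departures form a connected subnetwork. Otherwise it needs exactly one. Both cases have formulations of polynomial size (Theorem 7).
4. Without auxiliary variables, the number of inequalities needed for exactness lies between $2^{\mu-1}-2$ and $k^{O(\mu)}$, for an explicit graph parameter $\mu$. In the disconnected case we must exempt one type of timetable, at which exactness is impossible. With the turnaround activities alone, the number is $4^k$ up to a polynomial factor (Theorem 11).

The lower bounds in 3 and 4 concern descriptions that hold for all timetables of the terminal. They do not cover descriptions that exploit the activity bounds of one instance.

For a fixed timetable, it is classical that fleet size equals peak demand for vehicles (Gertsbakh & Gurevich, 1977; Orlin, 1982). Van Lieshout (2021, Lemma 3) and Van Lieshout and Van Rossum (2025) use this fact in the form that an optimal matching leaves the station empty at some moment. Testing a capacity only at event times is also familiar from resource-constrained scheduling (Schutt, Feydy, Stuckey, & Wallace, 2011) and from station capacity models (Peeters, 2003). Theorem 2 rests on these ideas. What it adds is that each candidate for the empty moment gives a function that is linear in the activity durations and valid for every timetable. Our lower bounds adapt the midpoint arguments of Kaibel and Weltge (2015) and Lubin, Vielma, and Zadik (2022).

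Section 2 sets up the notation. Section 3 proves the min-max formula, and Section 4 turns it into a formulation. Sections 5 and 6 count integer variables and inequalities, and Section 7 concludes.

## 2 Turnarounds at a Terminal

### 2.1 Tensions

A terminal has a set $E$ of trip *ends* and a set $F$ of trip *starts*, with $|E|=|F|=k\ge2$. A timetable assigns to each event $v$ a time $\pi_v$ on a circle of circumference $T$. Minimum layovers are included in the trips.

Fix a total order $\prec$ on the events in which the ends come first. Simultaneous events are taken to occur in this order, so every timetable defines a cyclic order. The *tensions* are
$$x_{uv}=(\pi_v-\pi_u)\bmod T\quad\text{and}\quad x_{vu}=T-x_{uv}\quad\text{for }u\prec v,\qquad x_{vv}=0 .$$
We say that $v$ is *between* $u$ and $t$ if it is met when moving clockwise from $u$ to $t$. For distinct events,
$$x_{uv}+x_{vt}-x_{ut}=\begin{cases}0&\text{if $v$ is between $u$ and $t$,}\\ T&\text{otherwise.}\end{cases}\tag{1}$$
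In particular, the triangle inequality holds. The total tension $x(C)$ of a directed cycle $C$ is a positive multiple of $T$, and it equals $T$ exactly when $C$ visits its events in clockwise order.

The *minimum turnaround time* is
$$W(x)=\min_M x(M),\qquad x(M)=\sum_{(e,f)\in M}x_{ef},$$
where $M$ ranges over the perfect matchings from $E$ to $F$. The mean of $x(M)$ over these matchings is $\overline W(x)=\frac1k\sum_{e,f}x_{ef}$.

A model has tension variables only for pairs of events that are joined by an activity.

**Definition 1.** A *terminal network* $H$ consists of all turnaround activities $E\times F$, a graph $H_E$ on the ends and a graph $H_F$ on the starts. It is *linked* if $H_E$ or $H_F$ is connected, and *split* otherwise.

The edges of $H_E$ and $H_F$ are typically headway or synchronization activities. From now on, $x$ denotes the vector of tensions of $H$. Activities may be traversed in either direction, since $x_{vu}=T-x_{uv}$ is affine in $x$. Reversing time and $\prec$ exchanges ends with starts and preserves $W$. We refer to this symmetry as *time reversal*.

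### 2.2 Properties

A *run* is a maximal set of cyclically consecutive events of one type. A timetable is *bunched* if it has only one run of ends and one run of starts. For $e,e'\in E$ and $f,g\in F$, define
$$D_e(f,g)=x_{eg}-x_{ef},\qquad \chi(e,e';f,g)=\frac{D_{e'}(f,g)-D_e(f,g)}{T}.$$
These functions involve only turnaround tensions. The function $\chi$ is antisymmetric and additive in each of its two pairs.

**Lemma 1.** *Let $f\ne g$ be starts.*

*(i) $D_e(f,g)=x_{fg}-T$ if $e$ is between $f$ and $g$, and $D_e(f,g)=x_{fg}$ otherwise. Hence $\chi\in\{-1,0,1\}$, and $\chi\neq0$ exactly when the two ends and the two starts alternate.*

*(ii) $D_e(f,g)$ is independent of $e$ if and only if $f$ and $g$ lie in one run.*

*(iii) The timetable is bunched if and only if all $\chi$ vanish, and if and only if $W=\overline W$.*

*Proof.* Part (i) is (1) applied to $e,f,g$, and (ii) follows from it. A timetable is bunched exactly when no two ends alternate with two starts. Moreover, $T\chi$ is the change in $x(M)$ when two ends exchange their partners. So all $\chi$ vanish exactly when all matchings have the same cost. □

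## 3 A Min-Max Formula

For a start $g$, define
$$L_g(x)=\sum_{e\in E}x_{eg}-\sum_{f\in F}x_{fg}.$$
Say that a turnaround $(e,f)$ *passes* $g$ if $g\neq f$ and $g$ is between $e$ and $f$.

**Theorem 2.** *For every timetable, $W=\max_{g\in F}L_g$.*

*Proof.* For every perfect matching $M$, identity (1) gives
$$x(M)-L_g=\sum_{(e,f)\in M}(x_{ef}+x_{fg}-x_{eg})=T\cdot\#\{(e,f)\in M\text{ passing }g\}.\tag{2}$$
Hence $W\ge L_g$ for all $g$.

For equality, walk around the circle, adding 1 at each end and subtracting 1 at each start. The running total is smallest directly after some start $g$. Begin a new round just after $g$. Every initial segment now contains at least as many ends as starts, so the $i$-th end precedes the $i$-th start for all $i$. Matching them gives a matching in which no turnaround passes $g$, and (2) yields $x(M)=L_g$. □

By (2), $W-L_g=T\,I(g)$, where the *inventory* $I(g)$ is the number of vehicles that an optimal matching leaves at the terminal just after $g$.

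For example, let $T=60$, with ends at minutes 0, 10 and 40 and starts at minutes 20, 30 and 50. The three values $L_g$ are $-10$, $50$ and $50$. Thus $W=50$, whereas the min-mean cut gives only 30.

**Corollary 3.** *The min-mean bound $\overline W-T(k-1)/2$ is the average of the functions $L_g$. It equals $W$ exactly when ends and starts alternate. It underestimates $W$ by at most $T(k-1)/2$, with equality exactly at bunched timetables.*

*Proof.* Since $x_{fg}+x_{gf}=T$ for $f\neq g$, we have $\sum_{f,g}x_{fg}=Tk(k-1)/2$. This gives the average. The bound is exact if and only if $I(g)=0$ for all $g$, which means that no two starts are consecutive. The last statement follows from $W\le\overline W$ and Lemma 1(iii). □

## 4 A Formulation without Matching Variables

### 4.1 The Formulation

Consider a VC-PESP instance with integer period and bounds, and with activities $A$. Let $A_{\rm veh}$ be the driving and dwelling activities and $S$ the set of terminals. Give the turnaround activities the bounds $[0,T-1]$. Whenever two starts $f\prec g$ at a terminal are not joined by a headway or synchronization activity, add an activity $(f,g)$ with bounds $[0,T-1]$ and weight zero.

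Let $\mathcal B$ be an integral cycle basis (Liebchen & Peeters, 2009). Let $a_C\le q_C\le b_C$ be the bounds of Odijk (1996), obtained by inserting the activity bounds in (4) and rounding. The formulation minimizes the travel time $\sum_a\lambda_ax_a$ and the fleet size $n$ subject to
$$l_a\le x_a\le u_a\qquad\forall a\in A,\tag{3}$$
$$\sum_{a\in C^+}x_a-\sum_{a\in C^-}x_a=Tq_C,\quad a_C\le q_C\le b_C,\quad q_C\in\mathbb Z\qquad\forall C\in\mathcal B,\tag{4}$$
$$w_s\ge\sum_{e\in E(s)}x_{eg}-\sum_{f\in F(s)}x_{fg}\qquad\forall s\in S,\ \forall g\in F(s),\tag{5}$$
$$Tn\ge\sum_{a\in A_{\rm veh}}x_a+\sum_{s\in S}w_s.\tag{6}$$

Constraints (3)–(4) are the cycle periodicity formulation of the PESP. By Theorem 2, constraints (5) say that $w_s$ is at least the minimum turnaround time at $s$. The smallest $n$ allowed by (6) is therefore the minimum fleet size of the timetable.

The bounds $[0,T-1]$ exclude no integer timetable, and integer timetables suffice. Indeed, for a fixed matching and fixed periodicity variables, the fleet size is constant and the constraints on the event times are totally unimodular.

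Each added activity creates one periodicity variable. By (1), it is binary if we choose a triangle through an end as its basic cycle. So the $k^2$ matching variables of a terminal are replaced by at most $k(k-1)/2$ binary variables, and by none if all departures are already joined by headways. Contraction remains available, because Theorem 2 applies equally with a shorter local period.

### 4.2 Comparison with the Matching Formulation

By Corollary 3, the linear relaxation of (3)–(6) implies the min-mean cuts. Moreover, the fleet size is exact as soon as all periodicity variables are integer. In the matching formulation, relaxing the other integer variables left an average gap of 12.4 percent in the best variant tested (Van Lieshout, 2021, Table 3).

We now show that the difference in search effort can be factorial. Consider one terminal with local period $T$ and a departure headway of 1. Van Lieshout's improved formulation has binary matching variables $y_{ef}$ with unit row and column sums, integer variables $z$ and $n$, and a continuous variable $w_e$ for each end. It uses a reference matching $M_0$, an order $<$ on the ends and a constant $B\in\{T-1,T\}$. Besides the PESP constraints, it requires for all $e$ and $f$ that
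$$w_e\ge\max\{0,\ x_{ef}+1-T,\ x_{ef}-B(1-y_{ef})\},\tag{7}$$
$$w_e\le x_{ef}+B(1-y_{ef}),\qquad w_e\le x_{ef}+(T-1)\sum_{e'<e}y_{e'f}-\sum_{e'>e}y_{e'f},\tag{8}$$
$$\sum_ew_e\ge\overline W-T\frac{k-1}2,\qquad\sum_ew_e=x(M_0)-Tz,\qquad Tn\ge\sum_{a\in A_{\rm veh}}x_a+\sum_ew_e.\tag{9}$$

We allow branching on any disjunction $\beta^\top\xi\le\beta_0$ or $\beta^\top\xi\ge\beta_0+1$, where $\xi=(q,y,z,n)$ and $\beta,\beta_0$ are integral (see Dey, Dubey, & Molinaro, 2023). No further cuts are added. A tree *proves* $n\ge k$ if no leaf relaxation contains a point with $n\le k-1$.

**Theorem 4.** *For every $k\geq3$, there is an instance with $k$ trips and minimum fleet size $k$ with the following properties. The linear relaxation of (3)–(6), for a suitable fundamental cycle basis, implies $n\ge k$. For the formulation with (7)–(9) and any integral cycle basis, every branch-and-bound tree that proves $n\ge k$ has at least $(k-1)!/2$ leaves.*

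*Proof.* Let $T=18k$. There is one terminal, with circular trips $(f_i,e_i)$ of fixed duration $k+i$ for $i=1,\dots,k$. The activities $(f_i,f_k)$ with $i<k$ have bounds $[1,k-1]$, and the other pairs of starts have bounds $[1,T-1]$.

Put $\pi_{f_k}=k$. The feasible timetables then place the other starts at the times $1,\dots,k-1$ in any order. All ends lie in $[k+2,3k]$, so $T-3k<x_{ef}<T-1$. The trips together with any matching have total duration $kT$. Thus every feasible timetable requires $k$ vehicles.

Take the spanning tree formed by the trips and the activities $(f_i,f_k)$, and let $g=f_k$. Then (5) and (6) give
$$Tn\ge\sum_{i=1}^k\left(x_{f_ie_i}+x_{e_ig}-x_{f_ig}\right).$$
Each term equals $Tq_C$ for a fundamental cycle $C$. The activity bounds make the term at least 1, so $a_C\ge1$. Hence $n\ge k$ in the linear relaxation.

Now consider the matching formulation. For each of the $(k-1)!$ timetables, match the $i$-th end in the order $<$ to the start at time $i$, and let $w_e$ be the resulting turnaround times. This is a feasible solution with $z=0$ and $n=k$, and different timetables give different matchings. Assign to each solution the integer vector $\xi=(q,y,1,k-1)$. Being integral, this vector satisfies the branching constraints of some leaf.

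Suppose that two such vectors belong to the same leaf, and that their matchings differ at three or more ends. Take the midpoint of the two solutions, decrease $w_e$ by $T/3$ at three of these ends, and set $z=1$ and $n=k-1$. The new point has the following properties.

- At the three ends, all $y_{ef}$ are at most $1/2$, so the right side of (7) is below $T/2$. Since $w_e>T-3k-T/3=T/2$, constraint (7) holds.
- Decreasing $w_e$ preserves (8).
- We have $\sum_ew_e=\overline W-T=x(M_0)-T$, so (9) holds because $k\ge3$.
- Its $\xi$-part is the midpoint of the two vectors, so it satisfies the branching constraints of the leaf.

The leaf therefore contains a point with $n=k-1$, a contradiction.

It follows that any two matchings assigned to one leaf differ by a transposition, and so have opposite parity. Each leaf thus receives at most two of the $(k-1)!$ vectors. □

### 4.3 Short Circulations

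Van Lieshout also considers *combined circulations*, in which binary variables $v_{lm}$ pair each line with at most one other line. These do not need matching variables either.

Suppose that the ends and starts of each single line alternate at its terminals. By Corollary 3, the minimum turnaround time $W_l$ of line $l$ alone at a terminal $s$ is then affine in $x$. Let $L^{lm}_g$ be the functions of Theorem 2 for the events of lines $l$ and $m$ at $s$.

**Corollary 5.** *If the events of each line alternate, combined circulations are modeled exactly by replacing (5) at each terminal $s$ with*
$$w_s\ge\sum_lW_l-T\sum_{\{l,m\}}t_{lm},\qquad t_{lm}\le v_{lm},\qquad Tt_{lm}\le W_l+W_m-L^{lm}_g\quad\forall g,$$
*where the $t_{lm}$ are continuous variables for the pairs of lines at $s$.*

*Proof.* By Theorem 2, the last constraints bound $Tt_{lm}$ by the time saved through pooling $l$ and $m$. Apply (2) to the union of the optimal matchings of the two lines. Any start is passed by no turnaround of its own line and by at most one of the other line. The saving is therefore $0$ or $T$, and the largest feasible $Tt_{lm}$ is $v_{lm}$ times the saving. □

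## 5 The Number of Integer Variables

We now take the terminal network as given and add no activities. We count only integer variables beyond those that make $x$ a tension.

**Definition 2.** A *formulation* for $H$ is a convex set $P$ with the following property. For the tension $x$ of any timetable, $w\ge W(x)$ holds if and only if $(x,w,y,z)\in P$ for some real vector $y$ and some integer vector $z$.

The tensions $x_{fg}$ in Theorem 2 may now be missing. We replace them by continuous variables $d_{fg}$, for $f\ne g$, subject to
$$w\ge\sum_ex_{eg}-\sum_{f\ne g}d_{fg}\quad\forall g,\qquad d_{fg}\le D_e(f,g)+Ts_{fg}\quad\forall e,\qquad s_{fg}\le1.\tag{10}$$
Let $s^*_{fg}=0$ if $f$ and $g$ lie in one run, and $s^*_{fg}=1$ otherwise.

**Lemma 6.** *Suppose that additional constraints, not involving $w$ and $d$, imply $s\le s^*$ and permit $s=s^*$ at every timetable. Together with (10), they form a formulation.*

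*Proof.* By Lemma 1, the largest feasible value of $d_{fg}$ is $d^*_{fg}=\max_eD_e(f,g)$. Put $d^*_{gg}=0$. We must show that
$$W=\max_g\Big(\sum_ex_{eg}-\sum_fd^*_{fg}\Big).$$
Summing $x_{ef}\ge x_{eg}-d^*_{fg}$ over an optimal matching gives "$\ge$". Since $d^*_{fg}\le x_{fg}$, Theorem 2 gives "$\le$". □

**Theorem 7.** *(i) A linked network has a linear formulation with $O(k^3)$ constraints and no integer variable.*

*(ii) A split network has a linear formulation with $O(k^5)$ constraints and one binary variable.*

*(iii) A split network has no formulation without integer variables. For $m$ split terminals with independent timetables, every formulation of the total turnaround time has at least $m$ integer variables.*

*Proof.* (i) By time reversal, we may assume that $H_E$ has a spanning tree. For a tree edge $\{e,e'\}$ and a start $f$, let
$$\tau_f=(x_{ee'}+x_{e'f}-x_{ef})/T.$$
By (1), $\tau_f\in\{0,1\}$, and $\tau_g-\tau_f=\chi(e,e';f,g)$. Hence $|\chi(e,e';f,g)|=\min\{\tau_f+\tau_g,\,2-\tau_f-\tau_g\}$.

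For each pair $f\neq g$, introduce continuous variables $r_{ee'}$ on the tree edges and impose
$$r_{ee'}\le\tau_f+\tau_g,\qquad r_{ee'}\le2-\tau_f-\tau_g,\qquad s_{fg}\le\sum r_{ee'}.$$
The largest value of the sum is the number of tree edges along which $D_e(f,g)$ changes. By Lemma 1(ii), this number is zero if $s^*_{fg}=0$ and at least one otherwise. So Lemma 6 applies.

(ii) We first use the binary variable $b$ to recognize bunched timetables. Fix an end $e_0$ and a start $f_0$, and list the functions $\chi(e_0,e;f_0,f)$ as $\chi_1,\dots,\chi_K$. By additivity and Lemma 1(iii), they all vanish exactly at bunched timetables. Set $\rho_0=0$ and impose, for $i=1,\dots,K$,
$$\rho_i\le1,\qquad\rho_i\le2\rho_{i-1}+\chi_i+2(1-b),\qquad\rho_i\le2\rho_{i-1}-\chi_i+2b.$$
At a bunched timetable, either value of $b$ forces $\rho_K\le0$, and $\rho=0$ is feasible. At any other timetable, let $\chi_j$ be the first nonzero term and put $b=(1+\chi_j)/2$. Then it is feasible to set $\rho_i=0$ for $i<j$ and $\rho_i=1$ for $i\ge j$.

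Next, for each pair $f\ne g$, introduce continuous variables $r_{ee'}$ for all unordered pairs of ends. Impose
$$r_{ee'}\le2\pm\big(\chi(e,e';h,f)+\chi(e,e';h,g)\big)\qquad\forall h\in F,\tag{11}$$
$$r_{ee'}\le r_{ee''}+r_{e''e'}\qquad\forall e''\in E\setminus\{e,e'\},\tag{12}$$
$$s_{fg}\le\rho_K,\qquad s_{fg}\le\sum r_{ee'},\tag{13}$$
where (11) is required for both signs.

The values $r_{ee'}=|\chi(e,e';f,g)|$ satisfy (12) by additivity. They also satisfy (11), because $\chi(e,e';f,g)=\chi(e,e';h,g)-\chi(e,e';h,f)$ and $|\alpha-\beta|+|\alpha+\beta|\le2$ for $\alpha,\beta\in[-1,1]$. Thus $s=s^*$ is feasible.

Conversely, let $f$ and $g$ lie in one run. If the timetable is bunched, then $s_{fg}\le\rho_K\le0$. Suppose that it is not bunched. For ends $e,e'$ in different runs, choose a start $h$ such that $e,e'$ alternate with $h,f$. The two terms in (11) are then equal and nonzero, so $r_{ee'}\le0$. For ends $e,e'$ in the same run, apply (12) with $e''$ in another run to obtain $r_{ee'}\le0$. Now (13) gives $s_{fg}\le0$, and Lemma 6 applies.

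(iii) Partition $E=E_1\cup E_2$ and $F=F_1\cup F_2$ into nonempty parts with no edge of $H_E$ or $H_F$ between the parts. Choose distinct numbers $\varepsilon_v\in(0,T/4)$. Define three timetables by placing each event $v$ at $\varepsilon_v$ plus the following time.

| | $E_1$ | $E_2$ | $F_1$ | $F_2$ |
|---|---|---|---|---|
| $\pi^+$ | $0$ | $T/2$ | $T/4$ | $3T/4$ |
| $\pi^-$ | $0$ | $T/2$ | $3T/4$ | $T/4$ |
| $\pi^0$ | $0$ | $0$ | $T/2$ | $T/2$ |

Tensions within a part agree in all three. Apart from the term $\varepsilon_f-\varepsilon_e$, each turnaround tension is $T/4$ in one of $\pi^\pm$, $3T/4$ in the other, and $T/2$ in $\pi^0$. Hence $x^0=(x^++x^-)/2$. Only $\pi^0$ is bunched, so Lemma 1(iii) gives
$$W(x^0)=\overline W(x^0)=\frac{\overline W(x^+)+\overline W(x^-)}2>\frac{W(x^+)+W(x^-)}2.\tag{14}$$

With $m$ terminals, choose $\pi^+$ or $\pi^-$ at each one. Lift each of these $2^m$ choices, with its total turnaround time, to a point of $P$. If there are fewer than $m$ integer variables, two of the lifts have integer parts that agree modulo 2. Their midpoint lies in $P$ and has an integral $z$, and its $x$ is a tension. By (14), its $w$ is smaller than the total turnaround time, a contradiction. □

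## 6 The Number of Inequalities

Theorem 7 uses auxiliary continuous variables, whereas the min-mean cut and (5) do not. We now ask how far one can get without them. A *cut* is an affine function $\ell(x)=\gamma+\sum_aY_ax_a$ of the tensions of $H$ such that $\ell\le W$ at every timetable. It is *tight* at a timetable if $\ell=W$ there.

### 6.1 Restrictions on Tight Cuts

Let $\sigma$ be a sequence of the $2k$ events. The timetables whose times increase strictly along $\sigma$ within $(0,T)$ form an open simplex $\Delta_\sigma$. Let $p_{uv}(\sigma)=1$ if $v$ precedes $u$ in $\sigma$, and $p_{uv}(\sigma)=0$ otherwise.

The *deficit* of a prefix of $\sigma$ is its number of starts minus its number of ends. Let $c(\sigma)$ be the largest deficit. On $\Delta_\sigma$, Theorem 2 gives
$$x_{uv}=\pi_v-\pi_u+Tp_{uv}(\sigma),\qquad W=\sum_f\pi_f-\sum_e\pi_e+Tc(\sigma).$$
So $W-\ell$ is affine and nonnegative on $\Delta_\sigma$. If it vanishes at one point, it vanishes on all of $\Delta_\sigma$, and we say that $\ell$ is *tight on* $\sigma$. The coefficients of $\pi$ in $W-\ell$ are then zero. These coefficients do not depend on the sequence, so for every sequence $\sigma'$,
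$$\operatorname{slack}(\sigma'):=\frac{W-\ell}{T}=c(\sigma')-\sum_aY_ap_a(\sigma')-\frac\gamma T\ge0.\tag{15}$$

At a split terminal, no cut is tight at a bunched timetable with distinct event times. Such a cut would also be tight at a timetable $\pi^0$ as in (14) with the same cyclic order. This contradicts $\ell(x^0)=(\ell(x^+)+\ell(x^-))/2$. We therefore exempt these timetables.

**Definition 3.** If $H$ is linked, $N(H)$ is the smallest number of cuts whose maximum equals $W$ at all timetables. If $H$ is split, equality is required only at the timetables that are not bunched.

**Lemma 8.** *Let $\sigma$ begin with nonempty blocks $U,R,U'$, where $U$ and $U'$ are independent sets of $H_E$ and $R\subseteq F$. Suppose that $(U,R)$ is the only prefix with deficit $c(\sigma)$. Suppose also that $R$ is partitioned into nonempty sets $R_1,R_2$ with no edge between them. If $\ell$ is tight on $\sigma$, then*
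$$\sum_{f\in R_1}Y_{ef}\le0\quad\forall e\in U,\qquad\sum_{f\in R_1}Y_{ef}\ge1\quad\forall e\in U'.$$

*Proof.* We may permute $U$, permute $U'$, and change the interleaving of $R_1$ with $R_2$. None of this changes $c$ or any $p_a$ with $a$ in $H$, so the slack stays zero.

For $e\in U$, arrange the consecutive blocks $(e,R_1,R_2)$ and change them to $(R_1,e,R_2)$. The prefix ending with $R_1$ now has deficit $c(\sigma)-|R_2|+1\le c(\sigma)$, so $c$ is unchanged. The offsets $p_{ef}$ with $f\in R_1$ increase by one. The new slack is $-\sum_{f\in R_1}Y_{ef}$.

For $e\in U'$, arrange $(R_2,R_1,e)$ and change this to $(R_2,e,R_1)$. Now $c$ decreases by one, and so do the offsets $p_{ef}$ with $f\in R_1$. The new slack is $-1+\sum_{f\in R_1}Y_{ef}$.

Both slacks are nonnegative by (15). □

### 6.2 Constructing Tight Cuts

Let $\alpha_E$ and $\alpha_F$ be the independence numbers of $H_E$ and $H_F$. Fix a timetable and a start $g$ with $I(g)=0$. Then $g$ is the last event of its run $R$. Let $U$ be the run of ends directly before $R$, and pick $e_0\in U$. The inventory just before $U$ is $|R|-|U|$, so $|U|\le|R|$.

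Scan the starts counterclockwise, beginning with $g$. Make a start a *leader* if none of its neighbors in $H_F$ is a leader yet. Put $f^*=f$ if $f$ is a leader, and otherwise let $f^*$ be the first leader adjacent to $f$. There are at most $\alpha_F$ leaders, and their list determines the map $f\mapsto f^*$.

Let $G$ be the set of leaders in $R$, which is an initial part of the list. For a leader $h$, put $\zeta_h=D_{e_0}(h,g)$ if $h\in G$, and $\zeta_h=D_{e_0}(h,g)+T$ otherwise. Define
$$\ell_0(x)=\sum_ex_{eg}-\sum_f\left(x_{ff^*}+\zeta_{f^*}\right).$$

A *certificate* is a family $\mathcal C$ of directed cycles in $H$ with two properties. First, $x(C)=T$ for all $C\in\mathcal C$ at the fixed timetable. Second, $G$ lies in one run at every timetable that satisfies these equations.

**Lemma 9.** *For every certificate $\mathcal C$, the function $\ell=\ell_0-2k\sum_{C\in\mathcal C}(x(C)-T)$ is a cut that is tight at the fixed timetable.*

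*Proof.* At the fixed timetable, $f^*$ is scanned no later than $f$, so $x_{fg}=x_{ff^*}+x_{f^*g}$. The end $e_0$ is between a leader $h\neq g$ and $g$ exactly when $h\notin R$. Hence $\zeta_h=x_{hg}$ for all leaders, and $\ell=L_g=W$.

Now take any timetable. If some $x(C)\ge2T$, then $\ell\le\ell_0-2kT\le0\le W$. Otherwise $G$ lies in one run, and Lemma 1 gives $D_e(h,g)\le\zeta_h$ for all ends $e$ and leaders $h$. Therefore
$$x_{eg}\le x_{ef^*}+\zeta_{f^*}\le x_{ef}+x_{ff^*}+\zeta_{f^*}.$$
Summing over an optimal matching gives $\ell=\ell_0\le W$. □

**Lemma 10.** *(a) If $R$ induces a connected subgraph of $H_F$, there is a certificate determined by fewer than $3\alpha_F$ ordered pairs of starts.*

*(b) If the timetable is not bunched, there is a certificate determined by $G$, $U$, $e_0$ and two further events.*

*(c) In (b), the set $U$ can be replaced by a list of at most $\alpha_E$ ends and one number between $0$ and $k$.*

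*Proof.* (a) The set $G$ dominates the subgraph induced by $R$. As in Duchet and Meyniel (1982), grow a tree in this subgraph from one leader, by repeatedly adding a shortest path to the nearest leader not yet included. This path has at most three edges. Otherwise, the leader dominating the vertex at distance two from the tree would be outside the tree and nearer.

The final tree contains $G$ and has fewer than $3\alpha_F$ edges. For each tree edge $\{f,f'\}$ with $f$ before $f'$ in $R$, take the triangles $(f,f',e)$ for all $e\in E$. They force $f$ and $f'$ into one run.

(b) Let $f_0$ be the start directly before $U$, and let $e_1$ be the end directly after $R$. Since the timetable is not bunched, $f_0\notin R$ and $e_1\notin U$. For every $h\in G$, take the cycles $(f_0,e,h,e_1)$ for $e\in U$ and $(f_0,e_0,h,e)$ for $e\notin U$.

These cycles are clockwise at the fixed timetable. Whenever they are all clockwise, each end comes before all of $G$ or after all of $G$, as seen from $f_0$. So $G$ lies in one run.

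(c) Scan the ends clockwise from $e_1$, and define leaders and a map $e\mapsto e^*$ using $H_E$. Keep the cycles of (b) only when $e$ is a leader. For every other end $e$ and every $h\in G$, add the triangle $(h,e^*,e)$, which is clockwise at the fixed timetable.

The triangles force that no member of $G$ is between $e^*$ and $e$. Hence every end lies in the same gap of $G$ as its leader, namely the gap containing $f_0$. The leaders in $U$ form a final part of the list, so their number identifies them. □

### 6.3 The Classification

Let $\delta_F$ be the largest number of starts that induce a disconnected subgraph of $H_F$, with $\delta_F=1$ if $H_F$ is complete. Equivalently, $\delta_F$ is $k$ minus the vertex connectivity of $H_F$. Note that $\alpha_F\le\delta_F$. Define $\delta_E$ in the same way, and put
$$\mu=\min\{\delta_E,\ \delta_F,\ \max\{\alpha_E,\alpha_F\}\}.$$

**Theorem 11.** *(i) Every terminal network satisfies $2^{\mu-1}-2\le N(H)\le k^{O(\mu)}$. In particular, $N(H)$ is polynomial in $k$ if $\mu$ is bounded, and superpolynomial if $\mu/\log k\to\infty$.*

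*(ii) If $H_E$ or $H_F$ is complete, then $N(H)=k$.*

*(iii) If $H$ has only the turnaround activities, then $(\frac12-o(1))\,4^k\le N(H)\le k^44^k$.*

*Proof.* (i) For the upper bound, we show that every timetable required by Definition 3 has a tight cut specified by $O(\mu)$ events and numbers of size at most $k$. The function $\ell_0$ is specified by the list of leaders, $|G|$ and $e_0$.

First let the timetable be non-bunched. If $\mu=\max\{\alpha_E,\alpha_F\}$, use Lemma 10(c). Otherwise we may assume by time reversal that $\mu=\delta_F\ge\alpha_F$. If $R$ induces a connected subgraph, use Lemma 10(a). If it does not, then $|U|\le|R|\le\mu$, and we use Lemma 10(b).

Now let the timetable be bunched and $H$ be linked. One of $H_E,H_F$ is connected and has independence number at most $\mu$. This is clear if $\mu=\max\{\alpha_E,\alpha_F\}$ or $\mu=k$. In the remaining case, a graph with $\delta=\mu<k$ has both properties. By time reversal we may take it to be $H_F$, and Lemma 10(a) applies with $R=F$.

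For the lower bound, put $m=\min\{\mu,k-1\}$. We may assume that $m\ge2$ and, by time reversal, that $\alpha_E\ge\mu$. Choose an independent set $J$ of $m$ ends. Choose also a set $R$ of $m$ starts, partitioned into nonempty sets $R_1,R_2$ with no edge between them. For each nonempty proper subset $U$ of $J$, consider the sequence
$$(U,\ R,\ J\setminus U,\ E\setminus J,\ F\setminus R).$$
It is not bunched, and $(U,R)$ is its only prefix of largest deficit. By Lemma 8, a cut that is tight on it satisfies
$$U=\Big\{e\in J:\sum_{f\in R_1}Y_{ef}\le0\Big\}.$$
So the $2^m-2$ sequences require different cuts.

(ii) Theorem 2 and time reversal give $N(H)\le k$. For $Q\subseteq\{1,\dots,k\}$, let $\sigma_Q$ arise from $(e_1,f_1,\dots,e_k,f_k)$ by swapping $e_i$ and $f_i$ for each $i\in Q$. Then $c(\sigma_\emptyset)=0$, and $c(\sigma_Q)=1$ for nonempty $Q$. For $i\ne j$,
$$p(\sigma_{\{i\}})+p(\sigma_{\{j\}})=p(\sigma_\emptyset)+p(\sigma_{\{i,j\}}).$$
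If one cut were tight on both $\sigma_{\{i\}}$ and $\sigma_{\{j\}}$, its slacks on $\sigma_\emptyset$ and $\sigma_{\{i,j\}}$ would sum to $-1$. This contradicts (15), so $N(H)\ge k$.

(iii) Every start is now a leader, and $G=R$. The cuts from Lemmas 9 and 10(b) are specified by $U$, $R$, $g$, $e_0$, $e_1$ and $f_0$. This gives the upper bound.

For the lower bound, let $U\subset E$ and $R\subset F$ satisfy $1\le|U|<|R|\le k-1$. The sequence $(U,R,E\setminus U,F\setminus R)$ is not bunched. Let $\ell$ be tight on it. Lemma 8 with singletons $R_1$ gives
$$Y_{ef}\le0\ \text{ on }U\times R,\qquad Y_{ef}\ge1\ \text{ on }(E\setminus U)\times R.$$
For $e\notin U$ and $f\notin R$, reorder the last two blocks so that $e$ and $f$ are consecutive, and swap them. The new prefix has deficit $|R|-k+2\le|R|-|U|$, so $c$ is unchanged. Hence $Y_{ef}\le0$ by (15).

It follows that $(E\setminus U)\cup R$ is a connected component of the bipartite graph of positive coefficients $Y_{ef}$. It contains more than half of the $2k$ events, so $\ell$ determines it. Each pair $(U,R)$ thus requires its own cut, and
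$$N(H)\ge\frac12\left((2^k-2)^2-\binom{2k}{k}+2\right).\qquad□$$

## 7 Conclusion and Future Research

Without deadheading, the matching in the VC-PESP can be eliminated. The min-mean cut is the average of $k$ inequalities that are together exact. They use the tensions between departures, which a model with headways between all departures already contains. With turnaround tensions alone, bunched timetables cannot be described by inequalities, and the remaining timetables require about $4^k$ of them. One binary variable and polynomially many continuous variables remove both obstacles.

Our comparison is theoretical, and we have run no computational experiments. Formulation (3)–(6) is the natural one to test, since the construction in Theorem 7(ii) mainly serves to settle the count. Two mathematical questions remain. The first is to close the gap between $2^{\Omega(\mu)}$ and $k^{O(\mu)}$ in Theorem 11. The second is whether a comparably small description exists with deadheading, where the events of several terminals interact.
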